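# Nonparametric identification and estimation for a multi-factor stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $dX_t=\sqrt{V_t}\,dB_t$, where $V$ is a known monotone function of a sum of independent stationary one-dimensional diffusions. The number of these factors, their drifts and their diffusion coefficients are unknown. We prove that the law of the returns, at any one sampling step, determines all the factors up to order and additive constants. There is exactly one exception: Ornstein–Uhlenbeck or Cox–Ingersoll–Ross factors of the same type can be merged. The coefficients need not be analytic, generic or distinct. We deduce consistent estimators of the number of factors and of all their coefficients. Under a separation condition and fast enough sampling, each drift is estimated at the rate known for a directly observed diffusion.

## 1 Introduction

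We study a price process $X$ whose volatility is driven by $d$ hidden factors:

$$
dX_t=\sqrt{V_t}\,dB_t,\qquad V_t=h(S_t),\qquad S_t=\sum_{i=1}^d S^i_t,\qquad dS^i_t=b_i(S^i_t)\,dt+\sigma_i(S^i_t)\,dW^i_t. \tag{1}
$$

The factors $S^i$ are stationary and independent of each other and of the Brownian motion $B$. The function $h$ is known, typically $h(x)=x$ or $h(x)=e^x$. Only the returns $R_k=X_{k\delta}-X_{(k-1)\delta}$ are observed. The unknowns are $d$ and the $2d$ functions $b_i$ and $a_i=\sigma_i^2$.

For $d=1$, Comte, Genon-Catalot and Rozenholc (2007) estimate $b$ and $\sigma^2$ by penalized least squares. Kernel methods are studied by Kanaya and Kristensen (2016) and Bandi and Renò (2018). In these works the volatility is itself a Markov process. Financial data call for several time scales, and superposing factors is the usual way to obtain them: see Barndorff-Nielsen and Shephard (2002), Chernov *et al.* (2003), Bibby *et al.* (2005) and Christoffersen *et al.* (2009). There, the form of each factor is specified in advance. To our knowledge, it has not been known whether prices determine the factors without such a specification, even for $d=2$.

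An obstruction appears in the simulations of Comte *et al.* (2007), who generate one Cox–Ingersoll–Ross (CIR) volatility from nine independent squared Ornstein–Uhlenbeck (OU) processes. The same prices thus come from a one-factor model and from a nine-factor model. This is the additivity property of Shiga and Watanabe (1973).

Our main result, Theorem 3.1, is that this property and its Gaussian analogue are the only obstructions. **Apart from them, the decomposition of a process into independent stationary diffusions is unique.** The statement resembles the identifiability theorem of independent component analysis, where Gaussian sources are the exception (Comon 1994). That theorem and its versions for processes (Schell and Oberhauser 2023, Wang *et al.* 2026) assume an invertible mixing, hence as many channels as sources. Here there is one channel and an unknown number of sources.

The proof starts from an identity. Write $\Gamma(u,v)$ for the time derivative of the quadratic covariation of two processes, and set $M_k=\sum_i a_i(S^i)\,a_i'(S^i)^k$. Then

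$$
M_0=\Gamma(S,S),\qquad M_1=\Gamma(S,M_0),\qquad M_{k+1}=k\,\Gamma(M_0,M_{k-1})-(k-1)\,\Gamma(S,M_k). \tag{2}
$$

So the path of $S$ reveals a measure with one atom per factor. If some $a_i$ is not affine, this measure lets us count the factors lying in certain small sets. The generating function of the count is a product of one linear term per factor, and its roots match a factor of one model with a factor of any rival model. If all the $a_i$ are affine, we build substitutes for $S$ from the drifts and from the boundary of the state space. Only OU and CIR factors escape all three constructions.

Section 2 gives the assumptions and Section 3 the identification theorem. Estimators are built in Section 4, and Section 5 contains examples. All proofs are in Section 6.

## 2 The assumptions

### 2.1 Model assumptions

Each factor has its own state interval $I$ and coefficients $b$, $a=\sigma^2$, subject to the following conditions.

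**[A1]** $I$ is an open interval, bounded or not, $b\in C^1(I)$, $a\in C^2(I)$, and $a>0$ on $I$.

**[A2]** Let $s(x)=\exp(-2\int^x b/a)$. The function $1/(as)$ is integrable on $I$, and the initial density $\pi$ is proportional to it. Any endpoint at which $s$ is integrable is finite and instantaneously reflecting, and $b$ is Lipschitz near it.

Endpoints at which $s$ is not integrable are never reached, and nothing more is required there. At the other endpoints a reflection term is understood in (1). Each factor is then stationary, reversible and ergodic. For the sum, we assume:

**[A3]** The function $h$ is continuous, nonnegative and strictly monotone on an interval containing the values of $S$. Moreover, $\mathbb E e^{\lambda_0S_0}<\infty$ for some $\lambda_0\ne0$, of either sign.

The moment condition is automatic for positive factors, however heavy their tails.

### 2.2 Affine factors

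Let $\theta>0$ and $c\in\mathbb R$. A factor is *affine of type $(\theta,c)$* if, for some $\mu\in\mathbb R$ and $v>0$,

$$
b(x)=-\theta(x-\mu),\qquad a(x)=2\theta v+c(x-\mu),\qquad I=\{x\in\mathbb R: a(x)>0\}.
$$

It has mean $\mu$ and covariance function $ve^{-\theta|t|}$. For $c=0$ it is an OU process. For $c\neq0$ it is a CIR process up to sign and translation, with or without Feller's condition.

The sum of two independent affine factors of the same type is affine of that type, and the means and variances add. We call this operation *merging*. A model is *reduced* if no two of its factors are affine of the same type. Merging turns any model into a reduced one without changing $S$.

## 3 Identification of the factors

**Theorem 3.1.** *Consider two reduced models satisfying [A1]–[A3] with the same $h$, with factors $S^1,\dots,S^d$ and $\tilde S^1,\dots,\tilde S^{\tilde d}$. Fix $\delta>0$. The following are equivalent.*

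*(i) The sequences of returns $(R_k)$ and $(\tilde R_k)$ have the same law.*

*(ii) The processes $S$ and $\tilde S$ have the same law.*

*(iii) We have $d=\tilde d$ and, after reordering, $\tilde S^i$ has the law of $S^i+m_i$ for all $i$, where the $m_i$ are constants with sum zero.*

Thus the returns determine the number of factors, and each triple $(I_i,b_i,a_i)$ up to translation. If all state intervals are $(0,\infty)$, the $m_i$ vanish. Factors may be identically distributed, and their coefficients may agree, or be affine, on parts of the state space.

The equivalence of (ii) and (iii) does not involve $B$. Since $V=\Gamma(X,X)$, the continuous-time law of $X$ therefore identifies the factors under any leverage effect as well.

The main step is the following result. Two models have a *common factor* if some factor of one has the law of a translate of some factor of the other.

**Proposition 3.1.** *Suppose that two models satisfy [A1]–[A3], that $S$ and $\tilde S$ have the same law, and that there is no common factor. Then all factors are affine. For each type, the sum of the variances of the factors of that type is the same in both models.*

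Only a small part of (i) is used. For a finite nonempty set $A$ of positive integers, put

$$
\mu_A=\mathbb E\prod_{k\in A}\cos R_k=\mathbb E\exp\Big(-\frac12\sum_{k\in A}\int_{(k-1)\delta}^{k\delta}V_t\,dt\Big). \tag{3}
$$

The proof shows that equality of all the $\mu_A$ already implies (iii).

## 4 Estimators of the coefficients

In this section we add the following condition.

**[A4]** Each factor has state interval $(0,\infty)$, does not reach its endpoints, and is exponentially $\beta$-mixing.

### 4.1 Data driven estimator for a fixed sampling step

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be sets of pairs $(b,a)$ satisfying [A1]–[A2] on $(0,\infty)$, with unreached endpoints. We require each $\mathcal K_m$ to be compact for locally uniform convergence of $(b,a)$ together with $L^1$ convergence of $\pi$. Such sets are obtained from local Hölder bounds on $b'$ and $a''$, local bounds on $b$, $a$ and $1/a$, an integrable envelope for $\pi$, and a lower envelope for $s$ that is integrable at neither endpoint.

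For $d\le m$, let $\mathcal S_{m,d}$ be the set of $d$-factor models obtained from at most $m$ elements of $\mathcal K_m$ by zero or more mergings. Given $R_1,\dots,R_n$ and a set $A$ with largest element $p=p(A)$, define

$$
\hat\mu_A=\frac1{n-p+1}\sum_{j=0}^{n-p}\prod_{k\in A}\cos R_{j+k},
$$

with $\hat\mu_A=0$ if $p>n$. The contrast of a model $\vartheta$ and the penalty are

$$
\gamma_n(\vartheta)=\Big[\sum_A4^{-p(A)}\big(\hat\mu_A-\mu_A(\vartheta)\big)^2\Big]^{1/2},\qquad \mathrm{pen}(m,d)=(m^2+d)\frac{\ln n}{\sqrt n}.
$$

Let $(\hat m,\hat d,\hat\vartheta)$ be a measurable minimizer of $\gamma_n(\vartheta)+\mathrm{pen}(m,d)$ over $d\le m$ and $\vartheta\in\mathcal S_{m,d}$.

**Theorem 4.1.** *Assume [A1]–[A4]. Suppose that the true model is reduced and that its $d$ factors belong to $\bigcup_m\mathcal K_m$. For fixed $\delta$ and $n\to\infty$, we have $\mathbb P(\hat d=d)\to1$. After reordering, the coefficients of $\hat\vartheta$ converge in probability to $(b_i,a_i)_{i\le d}$, uniformly on compact subsets of $(0,\infty)$.*

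### 4.2 Rates for high frequency data

Now let $\delta\to0$ and $T=n\delta\to\infty$, with $T\le1/\delta$. We use (2) to separate the factors explicitly. The next condition describes a nonparametric neighbourhood of the multi-factor Heston model.

**[A5]** The number $d$ is known, $h(x)=x$, and $S_0$ has moments of all orders. Each $b_i$ is Lipschitz. Each $a_i$ is $C^3$, with $a_i(0+)=0$ and $a_i''$, $a_i'''$ bounded. The $a_i'$ take their values in known, pairwise disjoint, compact intervals $\Lambda_i\subset(0,\infty)$.

*Moments.* Let $\hat S$ be the step function given by realized variance per unit time on blocks of about $\delta^{-1/2}$ returns. Given $\Delta$, cut $[0,T]$ into blocks of length of order $\sqrt\Delta$, and each block into steps of length of order $\Delta$. On each block, let $\hat\Gamma_\Delta(u,v)$ be the sum of the products of the increments of $u$ and $v$, divided by the length of the block.

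Put $\varepsilon_k=\delta^{3^{-k}/4}$. Compute $\hat M_0,\dots,\hat M_{2d-1}$ from $\hat S$ by (2), using $\hat\Gamma_\Delta$ with $\Delta=\varepsilon_k^{4/3}$ for $\hat M_k$.

*Separation.* For each $t$, let $(\hat A^i_t,\hat C^i_t)_{i\le d}$ minimize

$$
\sum_{k<2d}\Big(\hat M_{k,t}-\sum_iA_iC_i^k\Big)^2\qquad\text{over } A_i\ge0,\ C_i\in\Lambda_i.
$$

*Coefficients.* We measure factor $i$ from the origin $x_i^*=a_i^{-1}(1)$. Let $t_i(w)$ minimize $|\hat A^i_t-w|$ over $t\le T$, and set

$$
\hat x_i(w)=\int_1^w\frac{du}{\hat C^i_{t_i(u)}},\qquad \hat a_i=\hat x_i^{-1},\qquad \hat S^i_t=\hat x_i(\hat A^i_t),\qquad 
\hat b_i(x)=-\frac{\int_0^TK_\tau'(\hat S^i_t-x)\hat A^i_t\,dt}{2\int_0^TK_\tau(\hat S^i_t-x)\,dt}.
$$

Here $\alpha\ge1$, $\tau=T^{-1/(2\alpha+1)}$ and $K_\tau=\tau^{-1}K(\cdot/\tau)$. The kernel $K\in C_c^2$ has integral one, and its moments of orders $1\le j<\alpha$ vanish.

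**Theorem 4.2.** *Assume [A1]–[A5] and let $0<\gamma<9^{-d}/4$. For each $i$ and each compact $E\subset(0,\infty)$,*

$$
\sup_{t\le T}|\hat A^i_t-a_i(S^i_t)|+\sup_{x\in E}|\hat a_i(x-x_i^*)-a_i(x)|=O_P(\delta^\gamma).
$$

*If also $T^2\delta^\gamma\to0$, and $b_i$, $a_i$ are Hölder of order $\alpha$ near $x>0$, then*

$$
\hat b_i(x-x_i^*)-b_i(x)=O_P\big(T^{-\alpha/(2\alpha+1)}\big).
$$

The last rate is the one for a single, directly observed diffusion (Hoffmann 1999). The sampling condition is severe, and we do not claim that the exponent $9^{-d}/4$ is optimal.

## 5 Examples

1. Comte *et al.* (2007) simulate $e^U$, $\tanh(U)+2$ and $e^{\tanh U}$, with $U$ an OU process, as well as a CIR process. The first three are not affine. Any superposition of these models, with arbitrary parameters and repetitions, is identified from the returns, except for the splitting of CIR factors of one type.

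2. Let the log-volatility be the sum of an OU process and a diffusion with drift $x-x^3$ and constant diffusion coefficient. The quadratic variation of $S$ gives only $\sigma_1^2+\sigma_2^2$, and $M_k=0$ for $k\ge1$. Theorem 3.1 still identifies both factors among all reduced models, with any number of factors.

3. The function $h$ has to be known. If $U^1,U^2$ are independent copies of a centered OU process, then
$$
e^{U^1}+e^{U^2}=\exp\Big(\frac{U^1+U^2}2+\ln\Big(2\cosh\frac{U^1-U^2}2\Big)\Big).
$$
The two terms in the exponent are independent and satisfy [A1]–[A2], the second being reflected at $\ln2$. The same volatility is therefore additive and log-additive, with different factors.

## 6 Proofs

Several tools come from elsewhere. Lemma 6.1 uses the uniqueness of cyclic representations, and the fact that reversibility prevents aliasing goes back to Hansen and Scheinkman (1995). Commutators of a generator with an observation function, and the special role of quadratic potentials, are familiar in nonlinear filtering (see Beneš 1981 for the latter). Lemma 6.6 is the basic device of the boundary control method of Belishev (1987).

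Recursion (2) is an identity for the product $(u,v)\mapsto(uv)'$, whose algebra was studied by Dzhumadil'daev (2002). Section 4.2 combines realized variations of spot estimators (Vetter 2015), Prony's method, and a drift estimator in the manner of Banon (1978).

### 6.1 Notation and observable functions

We index the factors of the first model by $\mathcal I=\{1,\dots,d\}$ and those of the second by $\tilde{\mathcal I}=\{d+1,\dots,d+\tilde d\}$. All are written $S^i$ and are extended to stationary processes on $\mathbb R$.

Let $f_i:J_i\to I_i$ be the inverse of a primitive of $1/\sigma_i$. Then $f_i\in C^3$, $f_i'=\sigma_i\circ f_i>0$ and $2f_i''=a_i'\circ f_i$. The process $Y^i=f_i^{-1}(S^i)$ has unit diffusion coefficient. Write its stationary density as $\psi_i^2$, with $0<\psi_i\in C^2(J_i)$. Its drift is $\psi_i'/\psi_i$, so that

$$
b_i\circ f_i=\tfrac12f_i''+f_i'\,\psi_i'/\psi_i. \tag{4}
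$$

The potential $U_i=\psi_i''/(2\psi_i)$ is continuous.

Let $\Omega$ be the disjoint union of the two boxes $\prod_{\mathcal I}J_i$ and $\prod_{\tilde{\mathcal I}}J_i$, with Lebesgue measure. They carry the processes $Y=(Y^i)_{\mathcal I}$ and $\tilde Y=(Y^i)_{\tilde{\mathcal I}}$. Put $\psi=\prod_{\mathcal I}\psi_i$ and $\tilde\psi=\prod_{\tilde{\mathcal I}}\psi_i$, each extended by zero to the other box.

A function on $\Omega$ is *additive*, written $G=\sum g_i$, if on each box it is the sum of the $g_i(y_i)$ over the indices of that box. We set $F=\sum f_i$ and $U=\sum U_i$. Thus $S=F(Y)$ and $\tilde S=F(\tilde Y)$.

The Dirichlet form of $Y$ is $\frac12\int|\nabla u|^2\psi^2$. Its domain consists of all $u\in H^1_{\rm loc}$ with $\int(|u|^2+|\nabla u|^2)\psi^2<\infty$. This is classical in dimension one (Chen and Fukushima 2012) and passes to products. The same holds for $\tilde Y$.

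Multiplication by $\psi$ and $\tilde\psi$ turns the two transition semigroups into one semigroup $e^{-tH}$ on the complex space $L^2(\Omega)$, where $H\ge0$ is self-adjoint. On $C_c^2$ we have $H=-\frac12\Delta+U$, with $\Delta$ the Laplacian. The domain of the form $\mathcal E$ of $H$ lies between $C_c^1$ and $H^1_{\rm loc}$, and

$$
\mathcal E(u,v)=\int\Big(\tfrac12\nabla u\cdot\nabla\bar v+Uu\bar v\Big)\quad\text{when one of } u,v \text{ is in } C_c^1. \tag{5}
$$

A unitary operator $\Theta$ *commutes weakly* with a symmetric operator $L$ if $\langle\Theta u,Lv\rangle=\langle Lu,\Theta^*v\rangle$ for all $u,v\in C_c^\infty(\Omega)$. This relation is linear in $L$, and it says that $L^*\Theta u=\Theta Lu$. Hence:

**(W)** If $L$ is essentially self-adjoint on $C_c^\infty$, weak commutation implies commutation with the closure of $L$. This applies to multiplication by any continuous real function.

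**Lemma 6.1.** *If the numbers (3) agree in the two models, there is a unitary $\Theta$ on $L^2(\Omega)$ which commutes with $H$ and with multiplication by $F$, and satisfies $\Theta\psi=\tilde\psi$.*

**Proof.** Let $e^{-tH_1}$ be the self-adjoint Feynman–Kac semigroup obtained by killing at rate $h(F)/2$. By Itô's formula, $H_1=H+h(F)/2$ on $C_c^\infty$. Put $\Pi_0=e^{-\delta H}$ and $\Pi_1=e^{-\delta H_1}$.

By (3), $\langle w\psi,\psi\rangle=\langle w\tilde\psi,\tilde\psi\rangle$ for every finite product $w$ of $\Pi_0$ and $\Pi_1$. These products are stable under adjoints. So $w\psi\mapsto w\tilde\psi$ extends to an isometry between the closed spans of the two families. The two spans are orthogonal, and each reduces $\Pi_0$ and $\Pi_1$.

Define $\Theta$ as this isometry on the first span, its inverse on the second, and the identity on their orthogonal complement. It commutes with $\Pi_0$ and $\Pi_1$, hence with $H$ and $H_1$. By (W) it commutes with $h(F)$, hence with $F$. $\square$

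We fix such a $\Theta$. A real Borel function on $\Omega$ is *observable* if multiplication by it commutes with $\Theta$. There are two immediate properties.

**(O1)** A Borel function of countably many observables is observable. Indeed, the sets with observable indicator form a $\sigma$-field, and the observables are its measurable functions.

**(O2)** If $G$ is a vector of observables, then $G(Y)$ and $G(\tilde Y)$ have the same finite-dimensional laws. Indeed, for bounded observables $\phi_k$, the quantity $\langle\phi_0e^{-t_1H}\phi_1\cdots e^{-t_mH}\phi_m\psi,\psi\rangle$ is unchanged when $\psi$ is replaced by $\Theta\psi$.

Taking $G=F$ shows that equality of the $\mu_A$, and in particular (i), implies (ii). Conversely, (ii) implies (i), so $\Theta$ exists whenever (ii) holds.

### 6.2 Counting the factors

For functions on $\Omega$, write $\Gamma(\phi_1,\phi_2)=\nabla\phi_1\cdot\nabla\phi_2$.

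**Lemma 6.2.** *If $\phi_1,\phi_2$ are $C^1$ observables, then $\Gamma(\phi_1,\phi_2)$ is observable.*

**Proof.** Let $\phi$ be a $C^1$ observable, $u,v\in C_c^\infty$ and $\xi\in\mathbb R$. Since $\Theta$ preserves $\mathcal E$ and commutes with $e^{\mathrm i\xi\phi}$,

$$
\mathcal E(e^{\mathrm i\xi\phi}\Theta u,e^{\mathrm i\xi\phi}v)=\mathcal E(e^{\mathrm i\xi\phi}u,e^{\mathrm i\xi\phi}\Theta^*v).
$$

By (5), both sides are polynomials in $\xi$. The coefficients of $\xi^2$ show that $\Theta$ commutes weakly with $|\nabla\phi|^2$. Apply (W) and polarize. $\square$

Let $G=\sum g_i$ be an additive observable of class $C^3$. Put $w_i=(g_i')^2$ and $c_i=2g_i''$.

**Lemma 6.3.** *For every polynomial $P$, the function $G_P=\sum w_iP(c_i)$ is observable.*

**Proof.** The functions $G_k=\sum w_ic_i^k$ are $C^1$. We have $G_0=\Gamma(G,G)$ and $G_1=\Gamma(G,G_0)$. For $k\ge1$, set $\rho_k=\sum(g_i')^3c_i^{k-1}c_i'$. Since $w_i'=g_i'c_i$,

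$$
\Gamma(G,G_k)=G_{k+1}+k\rho_k,\qquad \Gamma(G_0,G_{k-1})=G_{k+1}+(k-1)\rho_k.
$$

Hence $G_{k+1}=k\Gamma(G_0,G_{k-1})-(k-1)\Gamma(G,G_k)$. Conclude by induction and Lemma 6.2. $\square$

For $G=F$, this computation proves (2).

**Lemma 6.4.** *Let $c^0\in\mathbb R$ and $\varepsilon,\eta>0$, and set*

$$
E_i=\{y\in J_i:\ |c_i(y)-c^0|\le\varepsilon,\ \ w_i(y)\ge\eta,\ \ |c_i'(y)|\ge\eta f_i'(y)\}.
$$

*Then $N=\sum\mathbf 1_{E_i}$ is observable.*

**Proof.** Let $\mathcal N$ be the set of $y\in\Omega$ for which $c_i(y_i)=c_j(y_j)$ and $c_i'(y_i)\ne0$ for some $i\ne j$. For each $c$, the set $\{c_i=c,\ c_i'\ne0\}$ is countable. So $\mathcal N$ is null by Fubini's theorem.

Let $\Psi:\Omega\to\mathbb R^{\mathbb N}$ list the continuous observables $G_P$, $\Gamma(G_P,G_P)$ and $\Gamma(F,G_P)$, for $P$ with rational coefficients. Suppose that $y,z\notin\mathcal N$ and $\Psi(y)=\Psi(z)$. The two points may lie in different boxes. By continuity in $P$, the three observables agree at $y$ and $z$ for every real polynomial $P$. Now

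$$
\partial_iG_P=w_i'P(c_i)+w_ic_i'P'(c_i),
$$

and we may prescribe $P$ and $P'$ freely at the finitely many points $c_i(y_i)$, $c_j(z_j)$. It follows that, for every $c$, each of the sums

$$
\sum_{i:\,c_i=c}w_i,\qquad\sum_{i:\,c_i=c}(w_ic_i')^2,\qquad\sum_{i:\,c_i=c}f_i'w_ic_i'
$$

has the same value at $y$ and at $z$.

Call an index *active* at a point if $w_ic_i'\ne0$ there. Outside $\mathcal N$, an active index shares its value $c_i$ with no other index. The three sums therefore give a bijection between the active indices at $y$ and at $z$ which preserves $(c_i,w_i,|c_i'|,f_i')$. Hence $N(y)=N(z)$.

Finally, choose $\sigma$-compact sets $\Omega_k\subset\{N=k\}\setminus\mathcal N$ of full measure in $\{N=k\}$. Their images $\Psi(\Omega_k)$ are disjoint Borel sets. So $N$ is almost everywhere a Borel function of $\Psi$, and (O1) applies. $\square$

### 6.3 Matching two factors

**Lemma 6.5.** *Suppose that there is no common factor. If $G=\sum g_i$ is an additive observable of class $C^3$, then every $g_i$ is a polynomial of degree at most two.*

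**Proof.** Otherwise, by symmetry, we may assume that $g_1''$ is not constant. There is then a point $y^0$ with $w_1(y^0)c_1'(y^0)\ne0$. Take $c^0=c_1(y^0)$, and fix $\eta$ so small that $E_1$ is a neighbourhood of $y^0$ for every $\varepsilon>0$. Put $\chi_t^i=\mathbf 1_{E_i}(Y^i_t)$.

*Step 1: factorization.* Let $\mathcal T$ be a finite set of times and $z\in\mathbb R^{\mathcal T}$. Let $\lambda$ belong to the simplex $\{\lambda_t\ge0,\ \sum_{\mathcal T}\lambda_t\le1\}$. Writing $\ell$ for the constant $\lambda_0$ of [A3], define

$$
Z_i(\lambda,z)=\mathbb E\exp\sum_{t\in\mathcal T}\big(\ell\lambda_tS^i_t+z_t\chi^i_t\big).
$$

By independence, each factor inherits the exponential moment of [A3]. So $Z_i$ is finite, positive and continuous, and it is real analytic in the interior of its domain. By (O2) applied to $(F,N)$,

$$
\prod_{i\in\mathcal I}Z_i=\prod_{j\in\tilde{\mathcal I}}Z_j.
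$$

Let $p_i^t=\partial\ln Z_i/\partial z_t$. Since $\chi^i_t\in\{0,1\}$, replacing $z_t$ by $z_t+\ln(1+x)$ multiplies $Z_i$ by $1+xp_i^t$. We obtain the polynomial identity

$$
\prod_{i\in\mathcal I}(1+xp_i^t)=\prod_{j\in\tilde{\mathcal I}}(1+xp_j^t).
$$

As $p_1^t>0$, we may take $x=-1/p_1^t$, which gives $\prod_{j\in\tilde{\mathcal I}}(p_1^t-p_j^t)=0$. By analyticity, one term of this product vanishes identically in $(\lambda,z)$.

Take $t=0$. The set of $j\in\tilde{\mathcal I}$ with $p_j^0\equiv p_1^0$ is finite and nonempty, and it decreases as $\mathcal T\ni0$ grows. So one index $j$ works for every $\mathcal T$. By stationarity it works for every $t$. Thus $Z_1/Z_j$ does not depend on $z$:

$$
Z_1(\lambda,z)\,Z_j(\lambda,0)=Z_j(\lambda,z)\,Z_1(\lambda,0). \tag{6}
$$

*Step 2: freezing.* Fix $t^*>0$, and let $\mathcal A_i$ be the event that $\chi^i_t=1$ for all rational $t\in[0,t^*]$. Since $E_1$ contains an open interval, $\mathbb P(\mathcal A_1)>0$.

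In (6), put $z_t=\zeta$ at $m$ rational times of $[0,t^*]$ and $z_t=0$ elsewhere. Multiply by $e^{-m\zeta}$ and let $\zeta\to\infty$. Then let these times exhaust the rationals of $[0,t^*]$. This yields

$$
\mathbb E\big[e^{\ell\lambda\cdot S^1};\mathcal A_1\big]\,\mathbb Ee^{\ell\lambda\cdot S^j}=\mathbb E\big[e^{\ell\lambda\cdot S^j};\mathcal A_j\big]\,\mathbb Ee^{\ell\lambda\cdot S^1}.
$$

Taking $\lambda=0$ gives $\mathbb P(\mathcal A_j)=\mathbb P(\mathcal A_1)$. Both sides are Laplace transforms of finite measures, and they agree on an open set. So for every $\xi\in\mathbb R^{\mathcal T}$,

$$
\mathbb E\big[e^{\mathrm i\xi\cdot S^1}\mid\mathcal A_1\big]\,\mathbb Ee^{\mathrm i\xi\cdot S^j}=\mathbb E\big[e^{\mathrm i\xi\cdot S^j}\mid\mathcal A_j\big]\,\mathbb Ee^{\mathrm i\xi\cdot S^1}. \tag{7}
$$

On an interval contained in $E_i$, the function $c_i$ is monotone, varies by at most $2\varepsilon$, and satisfies $f_i'\le|c_i'|/\eta$. So $f_i$ varies there by at most $2\varepsilon/\eta$. Since $E_i$ is closed in $J_i$ and paths are continuous, the oscillation of $S^i$ over $[0,t^*]$ is at most $2\varepsilon/\eta$ on $\mathcal A_i$. For $\mathcal T\subset[0,t^*]$ and $\sum\xi_t=0$, (7) therefore gives

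$$
\big|\mathbb Ee^{\mathrm i\xi\cdot S^1}-\mathbb Ee^{\mathrm i\xi\cdot S^j}\big|\le\frac{4\varepsilon}{\eta}\sum_t|\xi_t|.
$$

The index $j$ depends only on $\varepsilon$, so it is constant along some sequence $\varepsilon\to0$. For that $j$, the increments of $S^1$ and of $S^j$ have the same joint law.

*Step 3: conclusion.* Let $m$ be the median of the stationary law of a factor $S^i$. By ergodicity, the empirical distribution of $(S^i_t-S^i_0)_{0\le t\le T}$ converges almost surely to a law with unique median $m-S^i_0$. So $S^i-m$ is a measurable function of the increments, and this function is the same for all factors. Hence $S^j$ has the law of a translate of $S^1$, a contradiction. $\square$

### 6.4 Detecting the endpoints

Lemma 6.5 alone does not see the boundary. For example, reflected Brownian motion on an interval has constant $a$ and zero potential. We use the unique continuation theorem of Tataru (1995), in the following form (see Laurent and Léautaud 2023, Section 3.4).

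**(UC)** *Let $D$ be an open convex subset of a Euclidean space, $O\subset D$ open, and $q\in L^\infty_{\rm loc}(D)$. Suppose that $w\in H^2_{\rm loc}((-r,r)\times D)$ solves $\partial_t^2w-\Delta w+qw=0$ and vanishes on $(-r,r)\times O$. Then $w$ vanishes near $(0,y)$ for every $y\in D$ with $\operatorname{dist}(y,O)<r$.*

The two boxes of $\Omega$ are taken to be at infinite distance from each other.

**Lemma 6.6.** *If $O\subset\Omega$ is open and has an observable indicator, then so does $O_r=\{\operatorname{dist}(\cdot,O)<r\}$.*

**Proof.** Let $C(t)=\cos(t\sqrt{2H})$. It suffices to show that, for $v\in L^2(\Omega)$,

$$
v=0\text{ on }O_r\iff C(t)v=0\text{ on }O\text{ for all }|t|<r, \tag{8}
$$

since the right-hand condition is invariant under $\Theta$ and $\Theta^*$. We may work in the first box.

Let $u\in C_c^\infty(O)$, $w(t)=C(t)u/\psi$ and $\rho=\min(\operatorname{dist}(\cdot,O),r)$. For $\lambda>0$, put

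$$
e(t)=\int e^{\lambda\rho}\big(|\partial_tw|^2+|\nabla w|^2\big)\psi^2.
$$

Multiplication by $e^{\lambda\rho}$ preserves the domain of the Dirichlet form. Hence

$$
e'(t)=-2\lambda\operatorname{Re}\int e^{\lambda\rho}\,\partial_t\bar w\,\nabla\rho\cdot\nabla w\;\psi^2,
$$

so that $|e'|\le\lambda e$. Moreover $e(0)$ does not depend on $\lambda$. Letting $\lambda\to\infty$ shows that $\partial_tw$, and so $w$, vanishes outside $O_r$ for $|t|<r$. As $C(t)$ is self-adjoint, the direct implication in (8) follows.

Conversely, convolve $t\mapsto C(t)v$ with a mollifier supported in $(-\varepsilon,\varepsilon)$. The result $w_\varepsilon$ is smooth in $t$, with values in the domain of $H$, which is contained in $H^2_{\rm loc}$. It solves the wave equation with $q=2U$ and vanishes on $O$ for $|t|<r-\varepsilon$. By (UC), $w_\varepsilon(0)=0$ on $O_{r-\varepsilon}$. Finally, $w_\varepsilon(0)\to v$ in $L^2$. $\square$

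**Lemma 6.7.** *Under the hypotheses of Lemma 6.5, each $g_i'$ vanishes at the finite endpoints of $J_i$.*

**Proof.** The $g_i$ have degree at most two. Let $t>0$ be small, so that $1+tg_i''>0$ for all $i$. By Lemma 6.6 and (O1), the function

$$
G^t(y)=\inf_z\Big\{G(z)+\frac{\operatorname{dist}(y,z)^2}{2t}\Big\}=\inf_{q\in\mathbb Q}\Big\{q+\frac{\operatorname{dist}(y,\{G<q\})^2}{2t}\Big\}
$$

is observable. The first expression shows that it is additive. Write $J_i=(l,r)$. Completing the square, the $i$-th component of $G^t$ is a polynomial of degree at most two, plus

$$
\frac{\big(l+tg_i'(l)-y\big)_+^2+\big(y-r-tg_i'(r)\big)_+^2}{2t(1+tg_i'')}. \tag{9}
$$

Terms with an infinite endpoint are omitted.

Integrate $G^t$ against a nonzero function $0\le\chi\in C_c^\infty(0,t_0)$, with $t_0$ small. The integral is observable, being a pointwise limit of Riemann sums. It is also smooth, because each term of (9) either vanishes on $J_i$ or becomes a convolution with a smooth function.

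Suppose that $g_i'\ne0$ at a finite endpoint. After replacing $G$ by $-G$ if needed, the integral of (9) is positive near that endpoint. It vanishes on a subinterval of $J_i$ when $t_0$ is small. So it is not a polynomial, which contradicts Lemma 6.5. $\square$

### 6.5 Proof of Proposition 3.1

*Step 1: the diffusion coefficients.* Apply Lemmas 6.5 and 6.7 to $F$, and recall that $f_i'>0$. Each $f_i''$ is a constant $\kappa_i$. After translating $y_i$, one of the following holds:

- $\kappa_i=0$, $J_i=\mathbb R$ and $f_i(y)=\sigma_iy+\text{const}$, with $\sigma_i$ constant;
- $\kappa_i\ne0$, $J_i=\{\kappa_iy>0\}$ and $f_i(y)=\kappa_iy^2/2+\text{const}$.

So $a_i$ is affine with slope $2\kappa_i$, and $I_i=\{a_i>0\}$.

For $\kappa\ne0$, Lemma 6.3 shows that $\sum_{\kappa_i=\kappa}(f_i')^2$ is observable. Up to a constant on each box, it equals $2\kappa\sum_{\kappa_i=\kappa}f_i$. Subtracting from $F$ gives the same conclusion for $\sum_{\kappa_i=0}f_i$. By (O2), for every $\kappa$, the partial sums $\sum_{\kappa_i=\kappa}S^i$ of the two models have the same law up to translation.

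We may therefore treat each value of $\kappa$ separately. We translate one factor and apply Lemma 6.1 to the two partial sums, with $h=\exp$. From now on $\kappa_i=\kappa$ for all $i$. Changing $S$ into $-S$ if needed, we take $\kappa\ge0$.

*Step 2: the potentials.* The flow $\Phi_s$ of $\nabla F$ is $y_i\mapsto y_i+s\sigma_i$ if $\kappa=0$, and $y_i\mapsto e^{\kappa s}y_i$ if $\kappa>0$. It maps $\Omega$ onto itself. The unitary group $T_su=|\det D\Phi_s|^{1/2}\,u\circ\Phi_s$ preserves $C_c^\infty$, where its generator is $\mathcal D=\nabla F\cdot\nabla+\frac12\Delta F$. A dense invariant subspace of the domain of the generator is a core (Reed and Simon 1980, Theorem VIII.11). So $\mathrm i\mathcal D$ is essentially self-adjoint on $C_c^\infty$. On this space,

$$
e^{-\mathrm i\xi F}He^{\mathrm i\xi F}=H-\xi\,\mathrm i\mathcal D+\tfrac12\xi^2|\nabla F|^2.
$$

Hence $\Theta$ commutes weakly with $\mathrm i\mathcal D$, and by (W) it commutes with $T_s$. On $C_c^\infty$, the operator $e^{2\kappa s}T_sHT_{-s}-H$ is multiplication by

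$$
U^s=e^{2\kappa s}\,U\circ\Phi_s-U.
$$

By (W) again, $U^s$ is an additive observable.

Parametrize $J_i$ by $y_i(r)=\sigma_ir$ if $\kappa=0$, and by $y_i(r)=e^{\kappa r}$ if $\kappa>0$. Set $Q_i(r)=e^{2\kappa r}U_i(y_i(r))$. For $\chi\in C_c^\infty(\mathbb R)$, the observable $\int\chi'(s)U^s\,ds$ has the smooth components

$$
y_i(r)\mapsto e^{-2\kappa r}\int\chi'(s)\,Q_i(r+s)\,ds.
$$

By Lemma 6.5, they have degree at most two in $y_i$. So every mollification of the distribution $Q_i'$ lies in the three-dimensional space $e^{2\kappa r}\operatorname{span}\{1,y_i(r),y_i(r)^2\}$. The same is then true of $Q_i'$. Integrating, we find that $U_i$ is a polynomial of degree at most three if $\kappa=0$, and that

$$
2U_i(y)=A_iy^{-2}+B_i+C_iy+D_iy^2\qquad\text{if }\kappa>0. \tag{10}
$$

*Step 3: the case $\kappa=0$.* The function $\psi_i\in L^2(\mathbb R)$ is positive and solves $\psi_i''=2U_i\psi_i$. Such a function cannot be concave on a half-line, nor convex on $\mathbb R$. So $U_i$ is positive near $\pm\infty$ and is not constant. It is therefore quadratic with positive leading coefficient. The only positive $L^2$ eigenfunction of a harmonic oscillator is Gaussian. By (4), the factor is an OU process.

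*Step 4: the case $\kappa>0$.* By (10),

$$
2U^s=(e^{2\kappa s}-1)\sum B_i+(e^{3\kappa s}-1)\sum C_iy_i+(e^{4\kappa s}-1)\sum D_iy_i^2.
$$

The three functions of $s$ are linearly independent, so $\sum C_iy_i$ is observable. Lemma 6.7 gives $C_i=0$ for all $i$. Dropping the index, we have

$$
\psi''=(Ay^{-2}+B+Dy^2)\,\psi\quad\text{on }(0,\infty),\qquad 0<\psi\in L^2.
$$

Since $\psi$ has no zero, Sturm comparison gives $A\ge-1/4$ and $D\ge0$, and also $B\ge0$ if $D=0$. We claim that

$$
y\psi'/\psi=\nu+O(y^2)\quad\text{as }y\to0,\qquad\text{where }\nu>-\tfrac12\text{ and }\nu(\nu-1)=A. \tag{11}
$$

If $0$ is not reached, then $\int_0\psi^{-2}=\infty$. This forces $\psi$ to be a multiple of the Frobenius solution associated with the larger indicial root $\nu$. That solution is $y^\nu$ times an analytic function of $y^2$ which is nonzero at $0$, and (11) follows.

If $0$ is reflecting, the expansion in (11) follows from (4) and the Lipschitz condition of [A2]. Then $\psi\sim\text{const}\cdot y^\nu$. So $\nu$ is an indicial root, and $\nu>-1/2$ because $\psi\in L^2$. The claim is proved.

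Put $\omega=\sqrt D$ and $\psi_0=y^\nu e^{-\omega y^2/2}$. This function solves the same equation with $B$ replaced by $B_0=-\omega(2\nu+1)$. The Wronskian $\mathcal W=\psi'\psi_0-\psi\psi_0'$ tends to zero at $0$ by (11), and $\mathcal W'=(B-B_0)\psi\psi_0$.

If $B>B_0$, then $\mathcal W$ is positive and increasing. We have $(\psi_0/\psi)'=-\mathcal W/\psi^2$, and $\int^\infty\psi^{-2}=\infty$ because $\psi\in L^2$. So $\psi_0/\psi$ would become negative, which is impossible. If $B<B_0$, then $D>0$, so $\psi_0\in L^2$ and the same argument applies with $\psi$ and $\psi_0$ exchanged.

Hence $\psi$ is a multiple of $\psi_0$, and $\omega>0$. By (4), $b\circ f=\kappa(\nu+\frac12)-\kappa\omega y^2$. The factor is affine of type $(2\omega,2\kappa)$.

*Step 5: the variances.* The covariance function of the partial sum associated with $\kappa$ is $\sum_iv_ie^{-\theta_i|t|}$. It determines $\sum_{\theta_i=\theta}v_i$ for every $\theta$. $\square$

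### 6.6 Proof of Theorem 3.1

The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are clear, and (i) $\Rightarrow$ (ii) was proved in Section 6.1.

Assume (ii). The Laplace transforms $Z_i(\lambda,0)$ of Section 6.3 are finite and positive on a set with nonempty interior. So a common factor can be cancelled, and the remaining sums have the same law up to translation. Cancel common factors until none is left.

If some factor remains, then factors remain in both models, since a nonempty sum of factors is not constant. After one translation, Proposition 3.1 applies. The remaining models are reduced, so each has at most one factor of each type. They therefore contain two affine factors with the same type and variance. These form a common factor, a contradiction.

All factors are thus matched. Finally, $S_0$ and $S_0+\sum m_i$ have the same law, so $\sum m_i=0$. $\square$

### 6.7 Proof of Theorem 4.1

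Let $\vartheta_0$ be the true model. Given $V$, the returns are independent. Two terms of $\hat\mu_A$ whose indices differ by $k\ge p$ therefore have the covariance of two bounded functionals of $V$, on time intervals at distance $(k-p)\delta$. By [A4], $\mathbb E(\hat\mu_A-\mu_A(\vartheta_0))^2\le Cp/n$, a bound which is trivial for $p>n/2$. There are $2^{p-1}$ sets with largest element $p$. Hence $\gamma_n(\vartheta_0)=O_P(n^{-1/2})$.

Define $\rho(\vartheta)$ like $\gamma_n(\vartheta)$, with $\mu_A(\vartheta_0)$ in place of $\hat\mu_A$. Then

$$
\sup_\vartheta|\gamma_n(\vartheta)-\rho(\vartheta)|\le\gamma_n(\vartheta_0)=O_P(n^{-1/2}). \tag{12}
$$

Each $\mathcal S_{m,d}$ is compact, because being affine of the same type is a closed condition and merging is continuous. The law of a diffusion is weakly continuous under locally uniform convergence of the coefficients and convergence of the initial law, provided the limiting martingale problem is well posed and non-explosive (Stroock and Varadhan 1979, Section 11.1). Applying this to $\ln S^i$, we see from (3) that $\rho$ is continuous.

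The integers $m^2+d$, for $d\le m$, are distinct. Let $(m_0,d_0)$ minimize $m^2+d$ among the classes containing a zero of $\rho$. Every zero in $\mathcal S_{m_0,d_0}$ is reduced, since otherwise merging would give a zero in $\mathcal S_{m_0,d_0-1}$. By Theorem 3.1 and the remark following (3), these zeros are permutations of $\vartheta_0$.

On the finitely many classes with a smaller penalty, $\rho$ is bounded away from zero. On all other classes, the penalty exceeds $\mathrm{pen}(m_0,d_0)$ by at least $\ln n/\sqrt n$. By (12), $(\hat m,\hat d)=(m_0,d_0)$ with probability tending to one, and $\rho(\hat\vartheta)\to0$ in probability. Compactness gives the result. $\square$

### 6.8 Proof of Theorem 4.2

Write $O^*(\varepsilon)$ for a quantity whose supremum is $O_P(\varepsilon\delta^{-\eta})$ for every $\eta>0$. By a union bound, polynomially many variables that are uniformly $O(\varepsilon)$ in every $L^p$ are $O^*(\varepsilon)$.

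*Moments.* Let $u,v$ be among $S,M_0,M_1,\dots$. By [A5], these are Itô processes whose coefficients are stationary with all moments finite. Also, $\Gamma(u,v)$ is a function of the factors whose gradient has polynomial growth. Its oscillation on a block of length $l\le1$ is therefore $O(\sqrt l)$ in every $L^p$. For $l$ of order $\sqrt\Delta$, Itô's formula and the Burkholder–Davis–Gundy inequality give

$$
\hat\Gamma_\Delta(u,v)-\Gamma(u,v)=O^*\big(\sqrt{\Delta/l}+\sqrt l\big)=O^*(\Delta^{1/4}).
$$

The same argument for $X$ gives $\hat S-S=O^*(\varepsilon_0)$.

Replacing $u$ and $v$ by approximations with error $O^*(\varepsilon)$ changes $\hat\Gamma_\Delta$ by $O^*(\varepsilon\Delta^{-1/2}+\varepsilon^2\Delta^{-1})$. For $\Delta=\varepsilon^{4/3}$, the total error is $O^*(\varepsilon^{1/3})$. By induction, $\hat M_k-M_k=O^*(\varepsilon_{k+1})$. From now on, $\varepsilon=\varepsilon_{2d}=\delta^{9^{-d}/4}$.

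*Separation.* Put $A^i=a_i(S^i)$ and $C^i=a_i'(S^i)$. Consider the measure with masses $A^i$ at the points $C^i$, and the measure with masses $\hat A^i$ at the points $\hat C^i$. By minimality, their moments of orders less than $2d$ differ by $O^*(\varepsilon)$.

The polynomial $P(x)=\prod_{j\ne i}(x-C^j)(x-\hat C^j)$ has degree $2d-2$ and bounded coefficients. It is bounded away from zero on $\Lambda_i$. Integrating first $(x-\hat C^i)P(x)$ and then $P(x)$ against the two measures gives

$$
A^i\,|\hat C^i-C^i|=O^*(\varepsilon),\qquad\hat A^i-A^i=O^*(\varepsilon).
$$

*Diffusion coefficients.* By ergodicity, the range of $A^i$ on $[0,T]$ covers any given compact subinterval of $(0,\infty)$ with probability tending to one. Uniformly for $w$ in such an interval, $A^i_{t_i(w)}-w=O^*(\varepsilon)$. Since $a_i'\circ a_i^{-1}$ is Lipschitz,

$$
\hat C^i_{t_i(w)}-a_i'(a_i^{-1}(w))=O^*(\varepsilon),\qquad\hat x_i(w)-\big(a_i^{-1}(w)-x_i^*\big)=O^*(\varepsilon).
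$$

The derivative of $\hat x_i$ lies between two positive constants, so the bound on $\hat a_i$ follows. It also follows that $\hat S^i_t+x_i^*-S^i_t=O^*(\varepsilon)$ over all times at which $\hat S^i_t+x_i^*$ or $S^i_t$ lies in a given compact subset of $(0,\infty)$.

*Drifts.* Divide the numerator and denominator of $\hat b_i(x-x_i^*)$ by $T$. Replacing $(\hat S^i+x_i^*,\hat A^i)$ by $(S^i,A^i)$ changes each of them by $O_P(\delta^\gamma\tau^{-3})$. This is $o_P(1/T)$, since $\tau^{-3}\le T$. Itô's formula, applied to a bounded primitive of $K_\tau$, gives

$$
-\frac1{2T}\int_0^TK_\tau'(S^i_t-x)A^i_t\,dt=\frac1T\int_0^TK_\tau(S^i_t-x)\,b_i(S^i_t)\,dt+O_P\big((T\tau)^{-1/2}\big).
$$

Reversibility and exponential mixing imply a spectral gap. So the variance of $T^{-1}\int_0^T\phi(S^i_t)\,dt$ is at most $CT^{-1}\int\phi^2\pi_i$. The functions $\pi_i$ and $b_i\pi_i$ are Hölder of order $\alpha$ near $x$.

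Consequently, the right-hand side above equals $b_i(x)\pi_i(x)$, and $T^{-1}\int_0^TK_\tau(S^i_t-x)\,dt$ equals $\pi_i(x)>0$, both up to $O_P(\tau^\alpha+(T\tau)^{-1/2})$. The choice of $\tau$ gives the stated rate. $\square$
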